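\documentclass[12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\im}{\operatorname{im}}

\begin{document}

\title[Exact bottleneck risk]{Saddles and the Exact Bottleneck Risk in H\"older Regression on Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the estimation, under bottleneck loss, of the persistence diagram of a $\beta$-H\"older regression function on a closed $d$-dimensional Riemannian manifold. Bubenik, Carlsson, Kim and Luo bounded this risk by the exact sup-norm risk $C_0(\log n/n)^{\beta/(2\beta+d)}$. We prove that $C_0$ is not the optimal constant in any dimension or homological degree. For $d\le3$ and all $0<\beta\le1$ we determine the exact asymptotic minimax constant. For Lipschitz functions on curves, surfaces and three-manifolds it is $2^{-1/3}C_0$, $(\pi/8)^{1/4}C_0$ and $4^{-1/5}C_0$. In higher dimensions we obtain the exact constant in degrees $0$ and $d-1$, provided that $\beta$ is small or that points very close to the diagonal may be discarded. The proofs rest on a sharp volume inequality for a curve crossing a hypersurface.
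\end{abstract}

\maketitle

\section{Introduction}

A persistence diagram records the levels at which the topological features of a function appear and disappear, and forgets where those features are. It should therefore be easier to estimate than the function itself. The usual statistical analysis cannot detect such a gain, because it estimates the function uniformly and then applies the stability theorem of \cite{CEH}.

For regression on a $d$-dimensional manifold, that analysis was carried out with sharp constants by Bubenik, Carlsson, Kim and Luo \cite{BCKL}. Their main theorem identifies the asymptotic minimax sup-norm risk over a H\"older class as $C_0\psi_n$, where $\psi_n=(\log n/n)^{\beta/(2\beta+d)}$. They deduce that the bottleneck risk is asymptotically at most $C_0\psi_n$. Exact sup-norm constants originate with Korostelev \cite{Ko}, were related to optimal recovery by Donoho \cite{Do}, and are now known in many models \cite{KN,Be,Ga}. For bottleneck loss, Henneuse \cite{He1,He2} has shown that the rate $\psi_n$ is optimal on the cube, and that it can be attained even for certain discontinuous signals. Those results leave the constant undetermined. The closest exact result we know is that of Lepskii \cite{Le} on the maximum of a signal on an interval, which is a single critical value.

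In this paper we prove an exact minimax theorem for the bottleneck loss itself. In dimensions one, two and three the risk is asymptotic to $\kappa_1C_0\psi_n$ with an explicit $\kappa_1<1$. In every dimension we improve the bound of \cite{BCKL} by a constant factor.

The constant has a Morse-theoretic meaning. Write a point of $\R^d$ as $(p,q)\in\R^j\times\R^{d-j}$. A critical value of index $j$ can be raised by one, without leaving the H\"older class, by adding $(1-|p|^\beta-|q|^\beta)_+$. This perturbation has smaller $L^2$ norm at a saddle than at an extremum, so the height of a saddle is harder to estimate. This gives the lower bound. The upper bound requires two further facts. First, bending the saddle does not make the perturbation cheaper. Second, the diagrams compatible with the data have a common center at half their worst possible mutual distance.

The paper is arranged as follows. Section \ref{sec.top} contains the topological tools. Section \ref{sec.reg} describes the model and the estimator. The results are stated in Section \ref{sec.main}, discussed in Section \ref{sec.disc} and proved in Section \ref{sec.proofs}. Two appendices contain the geometric inequality and some elementary estimates.

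\section{Topological Preliminaries}\label{sec.top}

Throughout, $\M$ is a compact connected Riemannian manifold of dimension $d\ge1$ without boundary. Its geodesic distance is $\rho$, and $B_x(r)$ is the open ball of radius $r$ about $x$. Chains and homology have coefficients in $\Z/2$, and we use the same letter for a chain and its support. In $\R^d$, the distance to a set $S$ is written $d_S$. The volume of the unit ball of $\R^j$ is $\omega_j$, with $\omega_0=1$.

\subsection{Persistent topology}

A persistence module $M$ is a family of vector spaces $M_t$, $t\in\R$, with compatible linear maps $M_s\to M_t$ for $s\le t$. If the spaces are finite dimensional, $M$ is a direct sum of interval modules. Its diagram is then the multiset of endpoint pairs $(s,t)$ of the intervals, and $t-s$ is called the lifespan.

For continuous $f:\M\to\R$, the maps of the module $H_k(\{f\le t\})$ between distinct levels have finite rank. This suffices to define its diagram $\D_k(f)$ \cite{CSGO}. For $s<t$ outside a countable set, the rank from level $s$ to level $t$ is the number of points of $\D_k(f)$ in $(-\infty,s]\times(t,\infty]$.

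Let $\T$ be a smooth triangulation of $\M$. We write $\T^g_t$ for the full subcomplex on the vertices where $g\le t$. This filtration has the same diagrams as the piecewise linear interpolant of $g$. A simplicial $k$-cochain $\xi$ has a dual $(d-k)$-chain $\xi^*$, the sum of the cells dual to the simplices on which $\xi=1$. We have $\partial(\xi^*)=(\delta\xi)^*$, and $\xi(A)$ is the mod $2$ intersection number $A\cdot\xi^*$. Every point of the cell dual to a simplex lies in the relative interior of a simplex containing that simplex. If a cycle $A$ misses $\partial G$, then $A\cdot G$ depends only on the homology class of $A$ in the complement of $\partial G$.

We need one consequence of the work of Bauer and Lesnick. Subquotients of this type also appear in the erosion neighborhoods of Bjerkevik \cite{Bj}.

\begin{lemma}\label{lem.match}
Let $M$ be a module of finite dimensional spaces, and let $h>0$. Let $Z\subset M$ be a submodule with $Z_t\supset\im(M_{t-h}\to M_t)$. Let $\pi:Z\to E$ be a surjective morphism with $\ker\pi_t\subset\ker(M_t\to M_{t+h})$. Then there is an injection $(s',t')\mapsto(s,t)$ of the diagram of $E$ into that of $M$ such that
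\[
s\le s'\le s+h,\qquad t-h\le t'\le t,
\]
and every point outside its image has lifespan at most $2h$.
\end{lemma}

To obtain this, apply the induced matching theorem \cite[Sections 4 and 6]{BL} twice. The inclusion $Z\subset M$ preserves deaths and moves births by at most $h$. The surjection $\pi$ preserves births and moves deaths by at most $h$. In each step all intervals of the smaller module are matched, and the unmatched intervals of the larger one have length at most $h$.

\subsection{Bottleneck distance}

Let $\tau\ge0$. In a partial matching of two diagrams, charge each matched pair its $\ell^\infty$ distance, with $\infty-\infty=0$. Charge each unmatched point $(s,t)$ the amount $(t-s-\tau)_+/2$. Let $d_B^\tau$ be the infimum, over matchings, of the supremum of the charges. Then $d_B=d_B^0$ is the bottleneck distance, while $d_B^\tau\le d_B$ lets points of lifespan at most $\tau$ be discarded at no cost. Composing matchings and using the stability theorem \cite{CEH,CSGO}, we get
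\begin{equation}\label{eq.stab}
d_B^\tau(D,\D_k(f))\le d_B^\tau(D,\D_k(g))+\|f-g\|_\infty
\end{equation}
for every diagram $D$ and all continuous $f,g$.

\subsection{Connection to Statistics}

Stability turns a confidence band for $f$ into a confidence set for its diagram \cite{Fa}. Another method, used by Bobrowski, Mukherjee and Taylor \cite{BMT}, estimates homology by the image of the map between two nested estimated level sets. Our estimator is also an image, but it involves all the functions in a confidence set at once. Images of maps from a direct sum to a product are used to interpolate between modules in \cite{CSGO}, and the coherence needed to interpolate more than two modules is studied in \cite{BSN}. The reduction of a Gaussian problem to one with deterministic $L^2$ noise follows the viewpoint of \cite{Do}.

\section{Nonparametric regression on manifolds}\label{sec.reg}

We observe
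\begin{equation}\label{eq.model}
y_i=f(x_i)+\varepsilon_i,\qquad i=1,\dots,n,
\end{equation}
where the $\varepsilon_i$ are independent $N(0,\sigma^2)$ variables and $f$ belongs to
\[
\Lambda(\beta,L)=\{f:|f(x)-f(z)|\le L\rho(x,z)^\beta\ \text{for all }x,z\in\M\},\qquad 0<\beta\le1 .
\]
Let $w$ be continuous and nondecreasing on $[0,\infty)$, of at most polynomial growth, with $w(0)=0$. For $K\ge0$ define
\[
r_n(k,K)=\inf_{\tilde\D}\sup_{f\in\Lambda(\beta,L)}
\E\, w\Bigl(\psi_n^{-1}d_B^{K\psi_n}\bigl(\tilde\D,\D_k(f)\bigr)\Bigr),
\]
where the infimum is over all estimators of the diagram. The minimax bottleneck risk is $r_n(k,0)$.

\subsection{The design and the constants}

We assume throughout that the design is equidistributed below the scale of the bandwidth.

\begin{itemize}
\item[(D)] For each $n$ there is a finite partition of $\M$ into Borel cells $V$ of positive volume such that, uniformly in $V$, the diameter of $V$ is $o(\psi_n^{1/\beta})$ and $V$ contains $(1+o(1))\,n\vol V/\vol\M$ design points.
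\end{itemize}

Independent uniform points satisfy (D) almost surely. To see this, apply Chernoff's bound to the Voronoi cells of a maximal $n^{-1/(d+\beta)}$-separated set.

The constant of \cite{BCKL} is
\[
C_0=L^{d/(2\beta+d)}\left(\frac{\sigma^2\vol\M\,(\beta+d)\,d}{\omega_d\,\beta^2}\right)^{\beta/(2\beta+d)} .
\]
For $0\le j\le d$, the set $\{(p,q)\in\R^j\times\R^{d-j}:|p|^\beta+|q|^\beta\le1\}$ has volume
\[
v_j=\omega_j\omega_{d-j}\frac{\Gamma(1+j/\beta)\,\Gamma(1+(d-j)/\beta)}{\Gamma(1+d/\beta)} .
\]
Put
\[
e_j=\int_{\R^d}(1-|p|^\beta-|q|^\beta)_+^2=\frac{2\beta^2v_j}{(d+\beta)(d+2\beta)},
\]
\[
\kappa(e)=\left(\frac{2^{-d/\beta}e_0}{e}\right)^{\beta/(2\beta+d)},\qquad \kappa_j=\kappa(e_j).
\]
The set above lies in the unit ball and contains the ball of radius $2^{1/2-1/\beta}$. Hence $e_j\le e_0$ and $\kappa_j=\kappa_{d-j}<1$.

Fix a unit vector $\mathbf u\in\R^d$ and let
\begin{align*}
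T(\delta)&=\int_{\R^d}\bigl(2-|z|^\beta-|z-\delta\mathbf u|^\beta\bigr)_+^2\,dz,\\
\bar e&=\int_{\R^d}\bigl(1-|z|^\beta-\min(|z|,|z-\ell_0\mathbf u|)^\beta\bigr)_+^2\,dz .
\end{align*}
For $0<\ell_0<1$ we have $\bar e>\int(1-2|z|^\beta)_+^2=2^{-d/\beta}e_0$, so $\kappa(\bar e)<1$. As $\ell_0\to0$, we have $\bar e\to2^{-d/\beta}e_0$ and $T(2\ell_0)\to4e_0$. We fix $\ell_0=\ell_0(d,\beta)$ so small that $\bar e<T(2\ell_0)$.

\subsection{An estimator}\label{ssec.est}

The estimator has two parameters $e$ and $a$, chosen according to the case under study.
\begin{itemize}
\item[(S1)] $d\le3$, $0\le k\le d$ and $K\ge0$. Take $e=e_1$, $a=0$.
\item[(S2)] $d\ge4$, $k\in\{0,d-1\}$, $K\ge0$ and $(2-3^\beta)_+^{2+d/\beta}v_0>v_1$. Take $e=e_1$, $a=0$.
\item[(S3)] $d\ge4$, $k\in\{0,d-1\}$ and $K\ge10C_0$. Take $e=e_1$, $a=3/2$.
\item[(S4)] $d\ge1$, $0\le k\le d$ and $K\ge0$. Take $e=\bar e$, $a=0$.
\end{itemize}
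For each $d\geq4$ the inequality in (S2) holds for all small $\beta$. Indeed, as $\beta\to0$ its left side tends to $3^{-d}v_0$, while $v_1\to0$ by \eqref{eq.v1}.

There are also three tuning constants, none depending on $n$. We choose first a small $\eta>0$, then a large $R$, and then a small $\mu>0$. Put
\[
H=2\kappa\bigl((1-\eta)^2e\bigr)C_0\psi_n,\qquad b=(H/L)^{1/\beta}.
\]
We measure function values in units of $H$ and lengths in units of $b$. In these \emph{reduced units} the parameter space is $\Lambda(\beta,1)$. The construction is given in reduced units, and the resulting diagram is multiplied by $H$ at the end.

Take a maximal $\mu$-separated subset of $\M$. Attach each cell of (D) to a point of this subset within distance $\mu$ of it, and merge the cells attached to the same point. For large $n$ the merged cells have diameter at most $3\mu$. Let $\bar y$ be the function equal on each merged cell to the average of the observations in it.

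Let $\mathcal N$ be a maximal $\mu$-separated subset of $\Lambda(\beta,1)$ in the sup-norm, and define
\[
\|u\|_R=\sup_{x\in\M}\|u\|_{L^2(B_x(R+3))},\qquad \epsilon=\tfrac12\sqrt{(1-\eta)e},
\]
\[
\F=\{g\in\mathcal N:\|g-\bar y\|_R\le\epsilon\}.
\]
For $u\in\Lambda(\beta,2)$, integration over a unit ball gives
\begin{equation}\label{eq.supR}
\|u\|_\infty\le2+C\|u\|_R ,
\end{equation}
with $C$ independent of $n$. By the Arzel\`a--Ascoli theorem, $\mathcal N$ is countable and $\F$ is finite. If $\F$ is empty, let $\hat\D_k=\D_k(g_0)$, where $g_0$ is the first minimizer of $\|g-\bar y\|_R$ in a fixed enumeration of $\mathcal N$.

Otherwise, let $\T$ be a fixed smooth triangulation whose simplices have diameter at most $\mu$. Put $h=1+2\mu^\beta$. We shall prove that $\T^g_{t-h-a}\subset\T^{g'}_{t+h+a}$ for all $g,g'\in\F$. These inclusions define the module
\begin{equation}\label{eq.E}
E_t=\im\Bigl(\bigoplus_{g\in\F}H_k(\T^g_{t-h-a})\longrightarrow\prod_{g'\in\F}H_k(\T^{g'}_{t+h+a})\Bigr).
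\end{equation}
The estimator $\hat\D_k$ is the multiset made up of two kinds of points:
\begin{itemize}
\item a \emph{main point} $(s-a-h/2,\ t+a+h/2)$ for each point $(s,t)$ of the diagram of $E$;
\item a \emph{spare point} $\bigl((s+t-h)/2,\ (s+t+h)/2\bigr)$ for each $g\in\F$ and each finite point $(s,t)$ of the degree $k$ diagram of $\T^g$.
\end{itemize}
The estimator is a function of the finite set $\F$, or of $g_0$, and so it is measurable.

\section{Main Results}\label{sec.main}

All the results concern the model \eqref{eq.model} under (D). We start with the performance of the estimator.

\begin{theorem}\label{thm.upper}
In each of the cases {\rm (S1)--(S4)}, and for every $c>\kappa(e)C_0$, the tuning constants can be chosen so that
\[
\limsup_{n\to\infty}\sup_{f\in\Lambda(\beta,L)}\E\,w\Bigl(\psi_n^{-1}d_B^{K\psi_n}\bigl(\hat\D_k,\D_k(f)\bigr)\Bigr)\le w(c).
\]
In cases {\rm (S1)} and {\rm (S4)} the distance may be replaced by its maximum over $0\le k\le d$.
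\end{theorem}

A class of degree $k$ is born at a critical point of index $k$ and dies at one of index $k+1$. Each event gives a lower bound.

\begin{theorem}\label{thm.lower}
For all $d\ge1$, $0\le k\le d-1$ and $K\ge0$,
\[
\liminf_{n\to\infty}r_n(k,K)\ge w\bigl(\max(\kappa_k,\kappa_{k+1})\,C_0\bigr).
\]
\end{theorem}

In cases (S1)--(S3) with $k\le d-1$, one of $k$ and $k+1$ belongs to $\{1,d-1\}$. The two bounds then meet, which gives our principal result.

\begin{theorem}\label{thm.exact}
Let $d\le3$, $0<\beta\le1$ and $0\le k\le d-1$. Then
\[
\lim_{n\to\infty}r_n(k,0)=w(\kappa_1C_0),
\]
where
\[
\kappa_1=\left(\frac{\omega_d\,\Gamma(1+d/\beta)}{2^{1+d/\beta}\,\omega_{d-1}\,\Gamma(1+1/\beta)\,\Gamma(1+(d-1)/\beta)}\right)^{\beta/(2\beta+d)}.
\]
For $d\ge4$ and $k\in\{0,d-1\}$, we have $r_n(k,K)\to w(\kappa_1C_0)$ for every $0<\beta\le1$ if $K\ge10C_0$. The same limit holds for every $K\ge0$ if $\beta$ satisfies the inequality in {\rm (S2)}.
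\end{theorem}

Taking $w(u)=u$ in Theorems \ref{thm.upper} and \ref{thm.lower} gives a direct comparison with the bound $C_0\psi_n$ of \cite[Corollary 4.4]{BCKL}.

\begin{corollary}\label{cor}
Let
\[
\mathcal R_n=\inf_{\tilde\D_0,\dots,\tilde\D_d}\ \sup_{f\in\Lambda(\beta,L)}\E\max_{0\le k\le d}d_B\bigl(\tilde\D_k,\D_k(f)\bigr).
\]
If $d\le3$, then $\mathcal R_n\sim\kappa_1C_0\psi_n$. For every $d$,
\[
\max_j\kappa_j\le\liminf_{n\to\infty}\frac{\mathcal R_n}{C_0\psi_n}\le\limsup_{n\to\infty}\frac{\mathcal R_n}{C_0\psi_n}\le\kappa(\bar e)<1 .
\]
\end{corollary}

\section{Discussion}\label{sec.disc}

For Lipschitz functions the constants are as follows. The last row gives the asymptotic fraction of the sample with which $\hat\D_k$ reaches the accuracy guaranteed in \cite{BCKL}.
\[
\begin{array}{c|ccc}
d&1&2&3\\ \hline
\kappa_1&2^{-1/3}\approx0.794&(\pi/8)^{1/4}\approx0.792&4^{-1/5}\approx0.758\\
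\kappa_1^{d+2}&1/2&\pi/8&1/4
\end{array}
\]

The proofs also determine the optimal size of a confidence ball when $d\le3$ and $k\le d-1$. If $c>\kappa_1C_0$, the bottleneck ball of radius $c\psi_n$ about $\hat\D_k$ covers $\D_k(f)$ with probability tending to one, uniformly in $f$. If $c<\kappa_1C_0$, the worst-case coverage of a ball of that radius tends to zero, whatever its center.

The estimator uses $\beta$, $L$ and $\sigma$. Although $\F$ is finite, it is very large, and we make no claim of computational efficiency. For $d\ge4$, outside cases (S2) and (S3), we have not determined the exact constant. Two steps of the proof are restricted. Lemma \ref{lem.cross} treats only a curve and a hypersurface, and the separation in Lemma \ref{lem.sep} uses numerical inequalities that we have only for $d\le3$ or for small $\beta$.

\section{Proofs}\label{sec.proofs}

We use the following identity, which is immediate from the definitions of $C_0$ and $\kappa$. If $H=2\kappa(e')C_0\psi_n$ and $b=(H/L)^{1/\beta}$, then
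\begin{equation}\label{eq.cal}
\frac{\sigma^2\vol\M}{nH^2b^d}\cdot\frac{2d}{2\beta+d}\log n=\frac{e'}4 .
\end{equation}
Here $\sigma$ and $\vol\M$ are in the original units.

\subsection{Upper Bound}

We work in reduced units. Since $b\to0$, for large $n$ every ball $B_x(3R)$ has a chart, a multiple of $\exp_x^{-1}$, that multiplies distances by factors in $[1,1+\mu]$. We call it the chart at $x$. Functions in $\Lambda(\beta,1)$ keep H\"older constant $1$ in this chart. The Riemannian integral of a nonnegative function is at least $(1+\mu)^{-d}$ times its Euclidean integral.

The first three lemmas are deterministic. They hold for $R$ large in terms of $\eta$, for $\mu$ small in terms of $\eta$ and $R$, and for all large $n$. Any $f,f'\in\F$ satisfy
\begin{equation}\label{eq.pair}
\|f-f'\|_R^2\le4\epsilon^2=(1-\eta)e .
\end{equation}

Fix $g\in\F$. We record separately how far $g$ lies above and below the data near $x$:
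\[
\alpha_\pm(x)=\epsilon^{-1}\|(g-\bar y)_\pm\|_{L^2(B_x(R))}\in[0,1].
\]
These functions are continuous. Positive and negative parts have disjoint supports, so
\begin{equation}\label{eq.budget}
\alpha_+(x)^2+\alpha_-(x')^2\le1\qquad\text{if }\rho(x,x')\le3 .
\end{equation}
Let
\[
\Phi_d(\ell)=\int_0^\ell u^{d-1}(1-u)^2du\Big/\int_0^1u^{d-1}(1-u)^2du .
\]
In cases (S1)--(S3) define radii $\ell_\pm(x)\in(0,1)$ by
\[
\Phi_d(\ell_\pm(x))=(1-\eta/2)\,(1+\alpha_\pm(x))^2/4 .
\]
For $f\in\F$ we have $(g-f)_\pm\le(g-\bar y)_\pm+|\bar y-f|$. In these three cases it follows that
\begin{equation}\label{eq.side}
\int_{B_x(R)}(g-f)_\pm^2\le(1+\alpha_\pm(x))^2\epsilon^2\le\bigl(\Phi_d(\ell_\pm(x))-\eta/8\bigr)e_1 .
\end{equation}
In case (S4) put $\ell_\pm(x)=\ell_0$.

The first lemma keeps low points away from high points.

\begin{lemma}\label{lem.sep}
If $f,f'\in\F$ and $f'(x')-f(x)\ge2+2a$, then
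\[
\rho(x,x')>\ell_+(x)+\ell_-(x')+\mu .
\]
\end{lemma}

\begin{proof}
We may assume that $\rho(x,x')\le3$. In case (S3) this gives $(f'-f)(x)\ge2$. Then $\|f'-f\|_R^2\ge(1+\mu)^{-d}\,4e_0$, contrary to \eqref{eq.pair}.

In the other cases we choose $\delta$ such that
\[
T(\delta)>e\qquad\text{and}\qquad\ell_+(x)+\ell_-(x')\le\delta .
\]
In case (S1), Lemma \ref{lem.num} and \eqref{eq.budget} show that $\delta=\delta_d$ has these properties. In case (S2) take $\delta=2$, and note that
\[
T(2)\ge\int(2-3^\beta-|z|^\beta)_+^2=(2-3^\beta)_+^{2+d/\beta}e_0>e_1 .
\]
In case (S4) take $\delta=2\ell_0$.

Now $f'-f\ge2-\rho(x,\cdot)^\beta-\rho(x',\cdot)^\beta$. The function $T$ is continuous and nonincreasing; see Appendix \ref{app.num}. If $\rho(x,x')\le\delta+\mu$, we would therefore have
\[
\|f'-f\|_R^2\ge(1+\mu)^{-d}\,T\bigl((1+\mu)(\delta+\mu)\bigr)>e
\]
for small $\mu$. This again contradicts \eqref{eq.pair}.
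\end{proof}

The second lemma is where the constant $e$ is used sharply.

\begin{lemma}\label{lem.even}
Let $j\in\{k,d-k-1\}$ with $j\ge0$. Let $A$ be a $j$-cycle and $G$ a $(d-j)$-chain, one simplicial and the other dual. Let $f\in\F$ and $t\in\R$. Then $A\cdot G=0$ under either of the following conditions:
\begin{itemize}
\item[$(+)$] $f\le t-1$ on $A$, $g\ge t$ on $G$, and $\partial G$ misses $B_x(\ell_+(x))$ for all $x\in A$;
\item[$(-)$] $f\ge t+1$ on $A$, $g\le t$ on $G$, and $\partial G$ misses $B_x(\ell_-(x))$ for all $x\in A$.
\end{itemize}
\end{lemma}

\begin{proof}
Changing the signs of $f$, $g$, $\bar y$ and $t$ exchanges the two conditions, so we treat $(+)$. Suppose that $A\cdot G=1$. The H\"older condition gives
\begin{equation}\label{eq.gf}
g-f\ge1-\rho(\cdot,A)^\beta-\rho(\cdot,G)^\beta .
\end{equation}
If $j=0$, some $x\in A$ lies in $G$. Since $B_x(\ell_+(x))$ misses $\partial G$, this whole ball lies in $G$.

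\emph{Case {\rm (S4)}.} We claim that there are $x\in A\cap G$ and a point of $A\cup G$ at distance exactly $\ell_0$ from $x$ in the chart at $x$. For $j=0$ this follows from the preceding remark. For $j\ge1$, take a connected component $A'$ of $A$ with $A'\cdot G=1$, and take $x\in A'\cap G$. The cycle $A'$ is not contained in $B_x(\ell_0)$, since this ball is contractible and misses $\partial G$. The claim follows by connectedness. Now \eqref{eq.gf} gives $\|g-f\|_R^2\ge(1+\mu)^{-d}\bar e$, contrary to \eqref{eq.pair}.

\emph{Cases {\rm (S1)--(S3)} with $j\in\{0,d\}$.} There is a point $x$ such that $g-f\ge1-\rho(x,\cdot)^\beta$ on $B_x(\ell_+(x))$. For $j=0$ use the point found above. For $j=d$ we have $A=\M$, and any $x\in G$ will do. By Lemma \ref{lem.frac},
\[
\int_{B_x(R)}(g-f)_+^2\ge(1+\mu)^{-d}\,\Phi_d(\ell_+(x))\,e_0 .
\]
Since $e_0\ge e_1$, this contradicts \eqref{eq.side}.

\emph{Cases {\rm (S1)--(S3)} with $0<j<d$.} Either $j=d-1$, in which case we put $S=A$, or $(d,j)=(3,1)$, in which case we put $S=G$. The other chain is one-dimensional. It is a sum of loops and, if $j=d-1$, of paths with endpoints in $\partial G$.

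Fix $\ell_*<1$, depending only on $\eta$ and $d$, with $\Phi_d(\ell_*)\ge1-\eta/2$ and $1-\ell_*^{d+2}\le\eta/16$. Then $\ell_+\le\ell_*$ everywhere. Cut the loops and paths by removing their points at distance at least $\ell_*$ from $S$. The closure $\gamma$ of one of the remaining pieces meets $S$ an odd number of times. It stays within distance $\ell_*$ of $S$. Either $\gamma$ is a loop, or each of its endpoints is at distance $\ell_*$ from $S$ or, when $j=d-1$, belongs to $\partial G$.

We first show that $\gamma$ lies in one chart. By \eqref{eq.gf}, $g-f\ge1-\ell_*^\beta$ on $\gamma$. Hence $\int_{B_z(1)}(g-f)^2\ge c_1$ for all $z\in\gamma$, where $c_1=c_1(\eta,d,\beta)>0$. Fix an integer $m>e_1/c_1$ and take $R\ge4m+10$. Let $z_0\in\gamma$. If $\gamma$ left $B_{z_0}(2m)$, it would contain points at distances $0,2,\dots,2m$ from $z_0$. Their unit balls are disjoint, which would contradict \eqref{eq.pair}. So $\gamma$ has diameter at most $4m$.

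Among the points of $A$ at distance at most $1$ from $\gamma$, choose $x$ minimizing $\ell_+$, and put $\ell=\ell_+(x)$. The unit neighborhood of $\gamma$ lies in $B_x(R)$. Discard the cells of $S$ that are not contained in $B_x(2R)$. This creates no new boundary in $B_x(R)$. Now pass to the chart at $x$.

If $j=d-1$, then $\partial S$ misses the convex set $B_x(R)$, so $\gamma$ is not a loop. Its endpoints are at distance at least $\ell$ from $S$. For an endpoint in $\partial G$, this follows by applying $(+)$ to the nearest point of $A$. Thus hypothesis (a) of Lemma \ref{lem.cross} holds. If $(d,j)=(3,1)$, then $\gamma\subset A$ is at distance at least $\ell$ from $\partial S$, and hypothesis (b) holds. In both cases that lemma and the H\"older condition in the chart give
\[
\int_{B_x(R)}(g-f)_+^2\ge(1+\mu)^{-d}\bigl(\Phi_d(\ell)-\eta/16\bigr)e_1 .
\]
For small $\mu$ this contradicts \eqref{eq.side}.
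\end{proof}

We can now show that $\hat\D_k$ is a common center.

\begin{lemma}\label{lem.center}
Let $\tau=5$ in case {\rm (S3)} and $\tau=0$ otherwise. If $\F$ is nonempty, then \eqref{eq.E} is well defined, and every $g\in\F$ satisfies
\[
d_B^\tau\bigl(\hat\D_k,\D_k(g)\bigr)\le\tfrac12+2\mu^\beta .
\]
\end{lemma}

\begin{proof}
Fix $g\in\F$, with its radii $\ell_\pm$, and put
\[
\mathcal A_t=\bigcup_{f\in\F}\{f\le t-h-a+\mu^\beta\},\qquad
\mathcal B_t=\bigcup_{f\in\F}\{f\ge t+h+a-\mu^\beta\}.
\]
Let $X_t$ be the subcomplex generated by the simplices that meet $B_x(\ell_+(x))$ for some $x\in\mathcal A_t$. It increases with $t$ and contains all these balls. By Lemma \ref{lem.sep}, it misses $B_{x'}(\ell_-(x'))$ for every $x'\in\mathcal B_t$. In particular
\[
\T^f_{t-h-a}\subset X_t\subset\T^{f'}_{t+h+a}\qquad(f,f'\in\F).
\]
So the map in \eqref{eq.E} is defined. Writing $P_t$ for its source and $Q_t$ for its target, it factors as $P_t\to H_k(X_t)\to Q_t$. The complex $X_t$ depends on $g$, but the composite map does not. Put
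\[
Y_t=H_k(X_t\cap\T^g_{t-a}),\qquad W_t=H_k(X_t\cup\T^g_{t+a}).
\]

\emph{Step 1: the image of $P_t$ in $H_k(X_t)$ is contained in the image of $Y_t$.} Suppose not. Then some $k$-cycle $A$ of some $\T^f_{t-h-a}$ is nonzero in $H_k(X_t,X_t\cap\T^g_{t-a})$. Choose a relative cocycle $\xi$ with $\xi(A)=1$, extend it by zero to $\T$, and let $G=\xi^*$.

Every simplex on which $\xi=1$ has a vertex where $g>t-a$. Hence $g\ge t-a-\mu^\beta$ on $G$. On $A$ we have $f\le t-h-a+\mu^\beta=(t-a-\mu^\beta)-1$, so $A\subset\mathcal A_t$. The coboundary of $\xi$ vanishes on $X_t$, so $\partial G$ misses $X_t$. Thus condition $(+)$ holds at level $t-a-\mu^\beta$, although $A\cdot G=1$. This contradicts Lemma \ref{lem.even}.

\emph{Step 2: a class of $H_k(X_t)$ that vanishes in $W_t$ also vanishes in $Q_t$.} Such a class is represented by $\partial G$, where $G$ is a $(k+1)$-chain of $\T^g_{t+a}$ and $\partial G\subset X_t$. If $k=d$, the class is zero. Otherwise, suppose that it is nonzero in some $H_k(\T^f_{t+h+a})$. Choose a cocycle $\xi$ on that complex with $\xi(\partial G)=1$, extend it by zero, and let $A=(\delta\xi)^*$.

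Then $A$ is a $(d-k-1)$-cycle with $A\cdot G=1$. Every simplex on which $\delta\xi=1$ has a vertex where $f>t+h+a$. Hence $f\ge(t+a+\mu^\beta)+1$ on $A$, and $A\subset\mathcal B_t$. Also $g\le t+a+\mu^\beta$ on $G$. Since $\partial G\subset X_t$, condition $(-)$ holds at level $t+a+\mu^\beta$. This again contradicts Lemma \ref{lem.even}.

\emph{Step 3: the matching.} Let
\[
M_t=\im\bigl(H_k(\T^g_{t-a})\to H_k(\T^g_{t+a})\bigr).
\]
Its diagram consists of the points $(s+a,t-a)$, where $(s,t)$ runs over the points of lifespan greater than $2a$ in the diagram of $\T^g$. Let $Y'_t\subset Y_t$ be the preimage of $\im(P_t\to H_k(X_t))$, and let $Z_t$ be the image of $Y'_t$ in $M_t$. These are submodules, because all maps are induced by inclusions.

By Step 1, $Y'$ maps onto $E$. An element of $Y'_t$ that vanishes in $M_t$ vanishes in $W_t$, and so in $Q_t$ by Step 2. We therefore obtain a surjective morphism $\pi:Z\to E$. The image of $H_k(\T^g_{t-h-a})$ in $Y_t$ lies in $Y'_t$, so $Z_t\supset\im(M_{t-h}\to M_t)$. The component of $\pi_t$ indexed by $g$ is the restriction of $M_t\to M_{t+h}$, so $\ker\pi_t\subset\ker(M_t\to M_{t+h})$.

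By Lemma \ref{lem.match}, the main points of $\hat\D_k$ are matched with distinct points of the diagram of $\T^g$, each at distance at most $h/2$. The remaining points of that diagram have lifespan at most $2h+2a$.

If $a=0$, match each remaining point of lifespan in $(h,2h]$ with its own spare point, at cost at most $h/2$. Leave the others unmatched, also at cost at most $h/2$. If $a=3/2$, leave all the remaining points unmatched, at cost at most $(2h+3-5)/2\le h/2$. Each unused spare point costs at most $h/2$.

Finally, $g$ is within $\mu^\beta$ of its piecewise linear interpolant. By \eqref{eq.stab}, the distance in the statement is at most $h/2+\mu^\beta$.
\end{proof}

\begin{proof}[\bf Proof of the upper bound]
Let $f\in\Lambda(\beta,1)$ be the true function. Put $\zeta=\bar y-\E\bar y$, whose law does not depend on $f$. Choose $g_f\in\mathcal N$ with $\|g_f-f\|_\infty\le\mu$. Since $|\E\bar y-f|\le(3\mu)^\beta$,
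\begin{equation}\label{eq.bias}
\|g_f-\bar y\|_R\le\|\zeta\|_R+C_R\,\mu^\beta ,
\end{equation}
where $C_R$ depends on neither $n$ nor $\mu$.

There is a family of $O(b^{-d})=O(n^{d/(2\beta+d)})$ balls of radius $R+4$ such that every ball of radius $R+3$ lies in one of them. Each of them meets at most $m$ merged cells, with $m$ independent of $n$. By (D), the integral of $\zeta^2$ over a merged cell is $(1+o(1))\sigma^2\vol\M/(nH^2b^d)$ times a $\chi_1^2$ variable, and different cells are independent. Hence \eqref{eq.cal} gives
\[
\|\zeta\|_R^2\le(1+o(1))\frac{(1-\eta)^2e}{4}\,U_n,\qquad
U_n=\frac{(2\beta+d)\max_i\chi^2_{m,i}}{2d\log n},
\]
where the maximum is over $O(n^{d/(2\beta+d)})$ variables of law $\chi^2_m$. For $0<\lambda<1$ we have $\E\exp(\lambda\chi^2_m/2)<\infty$, so a union bound yields
\[
\Pp(U_n>u)\le C_\lambda\, n^{(1-\lambda u)d/(2\beta+d)} .
\]
Thus $U_n\le1+o_{\Pp}(1)$, and each moment of $U_n$ is bounded in $n$.

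Since $(1-\eta)\sqrt e/2<\epsilon$, \eqref{eq.bias} shows that for small $\mu$ we have $g_f\in\F$ with probability tending to one, uniformly in $f$. On that event, Lemma \ref{lem.center} and \eqref{eq.stab} give
\begin{equation}\label{eq.good}
d_B^\tau\bigl(\hat\D_k,\D_k(f)\bigr)\le\tfrac12+3\mu^\beta .
\end{equation}
Off that event, let $g$ be any element of $\F$, or $g_0$ if $\F$ is empty. Then $\|g-\bar y\|_R\le\epsilon+\|g_f-\bar y\|_R$. By Lemma \ref{lem.center}, \eqref{eq.stab}, \eqref{eq.supR} and \eqref{eq.bias}, the left side of \eqref{eq.good} is at most $C(1+\sqrt{U_n})$. Since $w$ has polynomial growth, the Cauchy--Schwarz inequality shows that this event contributes $o(1)$ to the risk.

For small $\eta$ we have $H\le2C_0\psi_n$, so $\tau H\le K\psi_n$ in all four cases. Returning to the original units, the limit superior of the risk is at most
\[
w\Bigl((1+6\mu^\beta)\,\kappa\bigl((1-\eta)^2e\bigr)\,C_0\Bigr).
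\]
This is at most $w(c)$ for small $\eta$ and $\mu$. Neither $\F$ nor $U_n$ depends on $k$, so the same argument covers the maximum over degrees. This proves Theorem \ref{thm.upper}.
\end{proof}

\subsection{The lower bound}

As in \cite{Ko}, we place many independent perturbations on $\M$. A diagram does not record their positions, but we shall see that it records their exact number. We begin with a single perturbation.

\begin{lemma}\label{lem.test}
Let $0\le k\le d-1$, $j\in\{k,k+1\}$, $P\ge2$ and $\eta>0$. There are functions $u_0,u_1$ on $\R^d$ with $\beta$-H\"older constant $1$, and numbers $s_0,t_0,c_0$ with $t_0-s_0\ge P$ and $c_0\ge t_0+1/2$, such that:
\begin{enumerate}
\item $u_0,u_1\le c_0$, with equality outside a compact set;
\item $0<\int(u_1-u_0)^2<(1+\eta)e_j$;
\item for $|s-s_0|<1/2$ and $|t-t_0|<1/2$, the map $H_k(\{u_i\le s\})\to H_k(\{u_i\le t\})$ has a constant finite rank $m_i$, and $|m_1-m_0|=1$.
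\end{enumerate}
\end{lemma}

\begin{proof}
Use coordinates $(p,q)\in\R^j\times\R^{d-j}$, and let $Q^\beta>P+2$.

Suppose that $j=k+1$. Let $\Delta=\{|p|\le Q,\ q=0\}$, with boundary sphere $\Sigma$. Put
\[
u_0=\min\bigl(1,\ d_\Delta^\beta,\ d_\Sigma^\beta-P-1\bigr),\qquad u_1=\max\bigl(u_0,\ 1-|p|^\beta\bigr),
\]
and $(s_0,t_0,c_0)=(-P,1/2,1)$. Since $|p|^\beta+d_\Sigma^\beta\ge Q^\beta>P+2$, we have $u_1-u_0=(1-|p|^\beta-|q|^\beta)_+$, which gives (2). At level $s$ both sublevel sets equal a tube that deformation retracts to $\Sigma$. The reduced homology class of $\Sigma$ dies in $\{u_0\le t\}$, which contains $\Delta$. It survives in $\{u_1\le t\}$, which lies in $\{p\ne0\}$. Hence $m_1=m_0+1$.

Suppose that $j=k$. Let $\Sigma$ be a round $k$-sphere of radius $Q$ passing through the origin and tangent there to $\{q=0\}$. For $k=0$ this is a pair of points. Let $\Delta=\{p=0,\ |q|\le1\}$. Put
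\[
u_0=\min\bigl(P+2,\ d_\Sigma^\beta\bigr),\qquad u_1=\max\bigl(u_0,\ 1-d_\Delta^\beta\bigr),
\]
and $(s_0,t_0,c_0)=(1/2,P+1,P+2)$. Then $u_1-u_0=(1-d_\Delta^\beta-d_\Sigma^\beta)_+$. Its squared norm tends to $e_k$ as $Q\to\infty$, which gives (2) for large $Q$. At level $t$ both sublevel sets equal a tube on which the nearest point projection to $\Sigma$ is a homotopy equivalence. The set $\{u_0\le s\}$ is a thinner tube. The nonempty set $\{u_1\le s\}$ lies within distance $1$ of $\Sigma$ and misses $\Delta$, so it projects into the contractible set $\Sigma\setminus\{0\}$. Hence $m_1=m_0-1$.
\end{proof}

\begin{proof}[\bf Proof of the lower bound]
Fix $j\in\{k,k+1\}$ and $\eta>0$. Use the reduced units given by $H=2\kappa((1+\eta)e_j)C_0\psi_n$ and $b=(H/L)^{1/\beta}$. The number $\tau=K\psi_n/H$ does not depend on $n$. Apply Lemma \ref{lem.test} with $P=\tau+2$, and let $R$ be such that $u_0=u_1=c_0$ outside the ball of radius $R$.

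Choose $N\asymp b^{-d}$ disjoint balls $B_{z_i}(3R)$ in $\M$. On each use the coordinates $(1+\mu)^{-1}\exp_{z_i}^{-1}$, where $\mu>0$ is small and fixed. For large $n$ these coordinates do not increase distances. For $\theta\in\{0,1\}^N$, let $f_\theta$ equal $u_{\theta_i}$ on the $i$th ball and $c_0$ elsewhere. Each single copy, extended by $c_0$, lies in $\Lambda(\beta,1)$. So does $f_\theta$, which is their minimum.

Below level $c_0$, the sublevel sets of $f_\theta$ are disjoint unions of those of the copies. Write $|\theta|=\sum_i\theta_i$. For all $s,t$ as in Lemma \ref{lem.test}(3), the diagram $\D_k(f_\theta)$ therefore has exactly $Nm_0+(m_1-m_0)|\theta|$ points in $(-\infty,s]\times(t,\infty]$.

Suppose that $d_B^\tau(\tilde\D,\D_k(f_\theta))<1/2$, and take a matching of cost $c'<1/2$. It matches all points of lifespan at least $\tau+1$. The number of points of $\tilde\D$ in $(-\infty,s_0]\times(t_0,\infty]$ thus lies between the counts for $\D_k(f_\theta)$ at $(s_0-c',t_0+c')$ and at $(s_0+c',t_0-c')$. These two counts are equal. So $\tilde\D$ yields an estimator of $|\theta|$ that is exactly correct whenever the loss is less than $1/2$.

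Give $\theta$ the uniform prior. Let $2\lambda_i$ be the Euclidean norm of the vector of values of the $i$th copy of $H(u_1-u_0)/\sigma$ at the design points. Projecting the data on these orthogonal vectors and centering gives independent sufficient statistics
\[
Z_i\sim N\bigl((2\theta_i-1)\lambda_i,\,1\bigr).
\]
We have $\log N\sim\frac d{2\beta+d}\log n$. By (D) and \eqref{eq.cal}, uniformly in $i$,
\[
\lambda_i^2\sim2c\log N,\qquad c=\frac{(1+\mu)^d\int(u_1-u_0)^2}{(1+\eta)e_j},
\]
and $0<c<1$ for small $\mu$.

Under the posterior the $\theta_i$ are independent, with log odds $2\lambda_iZ_i$. The events $\{|Z_i|\le1/\lambda_i\}$ are independent, and each has probability at least
\[
\frac{2}{\lambda_i\sqrt{2\pi}}\exp\bigl(-(\lambda_i+1/\lambda_i)^2/2\bigr)=N^{-c+o(1)}.
\]
So the number of these events that occur tends to infinity in probability, and so does the posterior variance of $|\theta|$. By the Berry--Esseen inequality, the largest atom of a sum of independent Bernoulli variables is at most an absolute constant divided by its standard deviation. The Bayes probability of guessing $|\theta|$ therefore tends to zero.

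In the original units, we have shown that
\[
\inf_{\tilde\D}\max_\theta\Pp_{f_\theta}\Bigl(d_B^{K\psi_n}\bigl(\tilde\D,\D_k(f_\theta)\bigr)\ge H/2\Bigr)\longrightarrow1 .
\]
Hence $\liminf r_n(k,K)\ge w\bigl(\kappa((1+\eta)e_j)C_0\bigr)$. Letting $\eta\to0$ proves Theorem \ref{thm.lower}.
\end{proof}

\appendix

\section{A curve crossing a hypersurface}\label{app.geo}

Let $\nu$ be the measure $2\,d(r^\beta)\,d(s^\beta)$ on $\{r,s>0:r^\beta+s^\beta<1\}$. Then $(1-u^\beta-v^\beta)_+^2=\nu\{r>u,\ s>v\}$ for $u,v\ge0$. So for compact sets $A,S\subset\R^d$,
\begin{equation}\label{eq.cake}
\int(1-d_A^\beta-d_S^\beta)_+^2=\int\vol\{d_A<r,\ d_S<s\}\,d\nu(r,s).
\end{equation}

We use the sharp relative isoperimetric inequality in a ball \cite{BS,Ma}. If $B\subset\R^d$ is an open ball of radius $r$, $d\ge2$, and $U\subset B$ is open with $\vol U\le\frac12\vol B$, then
\begin{equation}\label{eq.iso}
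\mathcal H^{d-1}(B\cap\partial U)\ge\omega_{d-1}r^{d-1}\left(\frac{2\vol U}{\vol B}\right)^{(d-1)/d}\ge\omega_{d-1}r^{d-1}\,\frac{2\vol U}{\vol B}.
\end{equation}

For $\ell=\ell_*=1$, the next lemma says that the integral in \eqref{eq.cake} is smallest for a line meeting a hyperplane orthogonally. The coning argument at the end of its proof is the classical one for Gehring's problem on linked curves; see \cite{ES} and the proof of Syutrik recorded in \cite{Er}.

\begin{lemma}\label{lem.cross}
Let $d\ge2$ and $0<\ell\le\ell_*\le1$. Let $S$ be a finite piecewise smooth $(d-1)$-chain in $\R^d$, and let $\gamma:[0,1]\to\R^d$ be a path with odd intersection number with $S$. Assume one of the following.
\begin{itemize}
\item[(a)] The endpoints of $\gamma$ are at distance at least $\ell$ from $S$, and $\partial S$ misses a convex open set containing $\{d_\gamma<1\}$.
\item[(b)] $d=3$, the distance from $\gamma$ to $\partial S$ is at least $\ell$, and either $\gamma$ is a loop based off $S$ or its endpoints are at distance at least $\ell_*$ from $S$.
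\end{itemize}
Then
\[
\int(1-d_\gamma^\beta-d_S^\beta)_+^2\ge\bigl(\Phi_d(\ell)-1+\ell_*^{d+2}\bigr)e_1 .
\]
\end{lemma}

\begin{proof}
Put $V(r,s)=\vol\{d_\gamma<r,\ d_S<s\}$. We shall show that
\begin{equation}\label{eq.V}
V(r,s)\ge V_\ell(r,s):=2\omega_{d-1}\int_0^s\min\bigl(r,(\ell-\lambda)_+\bigr)^{d-1}d\lambda\qquad\text{if }r+s\le\ell_* .
\end{equation}

Let us first see that this suffices. The number $V_\ell(r,s)$ is the volume of $\{|p|<s,\ |q|<r,\ |p|+|q|\le\ell\}$ in $\R\times\R^{d-1}$. So $\int V_\ell\,d\nu\ge\Phi_d(\ell)e_1$ by Lemma \ref{lem.frac}. Moreover $V_\ell\le2\omega_{d-1}r^{d-1}s$. By homogeneity, the integral of the latter function over $\{r^\beta+s^\beta>\ell_*^\beta\}$ is $(1-\ell_*^{d+2\beta})e_1\le(1-\ell_*^{d+2})e_1$. This region contains $\{r+s>\ell_*\}$, so the lemma follows from \eqref{eq.cake} and \eqref{eq.V}.

We use signed distance functions. On a convex open set that misses $\partial S$, attach a sign to $d_S$ so that two points off $S$ have opposite signs exactly when the segment between them has odd intersection number with $S$. The resulting function $v$ is $1$-Lipschitz, and $|\nabla v|=1$ almost everywhere. On any ball in its domain $v$ has a unique median, which varies continuously when the ball is translated. By \eqref{eq.iso}, the median level set in a ball of radius $r$ has area at least $\omega_{d-1}r^{d-1}$.

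\emph{Case {\rm (a)}.} There is a single such $v$ on $\{d_\gamma<1\}$, and we may take $v(\gamma(0))\ge\ell$ and $v(\gamma(1))\le-\ell$. Let $|\lambda|<\ell$ and $r'=\min(r,\ell-|\lambda|)$. The median of $v$ on the ball of radius $r'$ about $\gamma(t)$ is at least $\lambda$ at $t=0$ and at most $\lambda$ at $t=1$. It therefore equals $\lambda$ for some $t$, and
\[
\mathcal H^{d-1}\{v=\lambda,\ d_\gamma<r\}\ge\omega_{d-1}(r')^{d-1}.
\]
The coarea formula gives \eqref{eq.V}.

\emph{Case {\rm (b)}.} Since $V$ is monotone and $V_\ell$ is continuous and constant in $r\ge\ell$, we may assume that $r<\ell$. Then $V_\ell(r,s)\le2\pi r^2\min(s,\ell-2r/3)$. By monotonicity in $s$, it is enough to prove
\begin{equation}\label{eq.goal}
V(r,s)\ge2\pi r^2s\qquad\text{if }r<\ell,\quad s\le\ell-2r/3,\quad r+s\le\ell_* .
\end{equation}

If $\gamma$ is a loop, extend it periodically. On the ball of radius $\ell$ about $\gamma(t)$, define a signed distance $v_t$ as follows. Its sign at $z$ is positive when the path that follows $\gamma$ from time $0$ to time $t$, and then goes straight to $z$, has even intersection number with $S$. Let $B_t$ be the open ball of radius $r$ about $\gamma(t)$, and let $m(t)$ be the median of $v_t$ on $B_t$. For $t'$ near $t$, the functions $v_t$ and $v_{t'}$ agree on $B_{t'}$. Hence $m$ is continuous.

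If $\gamma$ is not a loop, then $m(0)\ge\ell_*-r\ge s$ and likewise $m(1)\le-s$. If $\gamma$ is a loop, then $m(t+1)=-m(t)$. So either there is a compact interval $J$ with $m(J)=[-s,s]$, or $\gamma$ is a loop with $|m|<s$ everywhere. In the second case put $J=[0,1]$.

Call a pair $t\le t'$ in $J$ \emph{close} if $|\gamma(t)-\gamma(t')|\le2r$. The chord of a close pair lies within distance $r$ of $\gamma$, so it misses $\partial S$. Call the pair \emph{odd} or \emph{even} according to the intersection number with $S$ of the loop formed by $\gamma[t,t']$ and this chord. Parity is locally constant on the compact set of close pairs, and pairs with $t'-t$ small are even.

Suppose first that no close pair is odd. This rules out the second choice of $J$, for which $(0,1)$ is odd. The functions $v_t$, $t\in J$, agree on the overlaps of the balls $B_t$, so they define one function on the union of these balls. Every $\lambda\in(-s,s)$ is its median on some $B_t$. The coarea formula gives \eqref{eq.goal}, as in case (a).

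Suppose next that there is an odd close pair. We will find enough disjoint balls $B_t$ to give \eqref{eq.goal}. Put $x=3s/r$. We claim that for each $t\in J$,
\begin{equation}\label{eq.ball}
\vol(B_t\cap\{d_S<s\})\ge\tfrac23\pi r^3\bigl(1-\exp(-x)\bigr)=2\pi r^2s\,\frac{1-\exp(-x)}x .
\end{equation}
Indeed, let $\phi(\lambda)$ be the fraction of $B_t$ on which $v_t>\lambda$. The coarea formula and \eqref{eq.iso} give $-\phi'\ge3\phi/(2r)$ almost everywhere above $m(t)$. The same argument applies to $-v_t$. So the fraction of $B_t$ on which $|v_t|\ge s$ is at most
\[
\frac12\exp\Bigl(-\frac{3(s-m(t))}{2r}\Bigr)+\frac12\exp\Bigl(-\frac{3(s+m(t))}{2r}\Bigr)\le\frac{1+\exp(-x)}2 ,
\]
by convexity in $m(t)\in[-s,s]$. This proves \eqref{eq.ball}.

Choose an odd close pair $(t,t')$ with $t'-t$ minimal. All other close pairs in $[t,t']$ are even. Put $t_1=t$, and let $t_{i+1}$ be the largest time in $[t_i,t']$ that forms an even close pair with $t_i$. By uniform continuity we reach $t_{N+1}=t'$ after finitely many steps, with $t_N<t'$.

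The balls $B_{t_1},\dots,B_{t_N}$ are disjoint. For if $i<l\le N$ and $|\gamma(t_i)-\gamma(t_l)|<2r$, then a time slightly larger than $t_l$ forms an even close pair with $t_i$. This is contrary to the choice of $t_{i+1}$.

The closed polygon with vertices $\gamma(t_1),\dots,\gamma(t_{N+1})$ has odd intersection number with $S$. It is therefore not contractible in the complement of $\partial S$. Hence the cone over it from one of its vertices contains a point $o\in\partial S$, and $o$ is not on the polygon. The radial projection of the polygon from $o$ to the unit sphere passes through two antipodal points, so it has length at least $2\pi$. Each edge has length at most $2r$ and has its endpoints at distance at least $\ell$ from $o$. It thus subtends an angle of at most $2\arcsin(r/\ell)<\pi$. Consequently $N\ge2$ and
\[
\frac\ell r\le\frac1{\sin(\pi/(N+1))}\le\frac{N+1}3+\frac16 .
\]
The last inequality is checked directly for $N=2,3,4$. For $N\ge5$ it follows from $\sin u\ge3u/\pi$ on $[0,\pi/6]$.

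We conclude that $x\le3\ell/r-2\le N-1/2$. On $[0,N-1/2]$ we have $N(1-\exp(-x))\ge x$ by concavity, because $N\exp(1/2-N)\le1/2$ for $N\ge2$. Summing \eqref{eq.ball} over the $N$ disjoint balls gives \eqref{eq.goal}.
\end{proof}

\section{Elementary estimates}\label{app.num}

\begin{lemma}\label{lem.frac}
For $0\le j\le d$ and $0<\ell\le1$, with $(p,q)\in\R^j\times\R^{d-j}$,
\[
\int_{|p|+|q|\le\ell}(1-|p|^\beta-|q|^\beta)_+^2\ge\Phi_d(\ell)\,e_j .
\]
\end{lemma}

\begin{proof}
The domain contains $\{|p|^\beta+|q|^\beta\le\ell^\beta\}$. The integral over that set is $d\,v_j\int_0^\ell u^{d-1}(1-u^\beta)^2du$, which equals $e_j$ when $\ell=1$. The ratio $(1-u^\beta)/(1-u)$ is nonincreasing, by concavity. So the probability density proportional to $u^{d-1}(1-u^\beta)^2$ gives $[0,\ell]$ at least as much mass as the one proportional to $u^{d-1}(1-u)^2$.
\end{proof}

As in \eqref{eq.cake}, $T(\delta)$ is a positive mixture of volumes of intersections of two balls whose centers are $\delta$ apart. Hence $T$ is continuous and nonincreasing.

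\begin{lemma}\label{lem.num}
Let $d\le3$, and put $\delta_1=1.2$ and $\delta_2=\delta_3=1.38$.
\begin{enumerate}
\item $T(\delta_d)>e_1$ for all $0<\beta\le1$.
\item Let $\alpha,\alpha'\ge0$ with $\alpha^2+\alpha'^2\le1$. If $\ell,\ell'\in[0,1]$ satisfy $\Phi_d(\ell)\le(1+\alpha)^2/4$ and $\Phi_d(\ell')\le(1+\alpha')^2/4$, then $\ell+\ell'\le\delta_d$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $\lambda(u)=(1-u^\beta)/\beta$, so that $1-u\le\lambda(u)\le-\log u$ for all $u>0$.

Suppose that $d=1$. Then $e_1=2\beta^2\int_0^1\lambda^2$. Use the symmetry about $z=0.6$, and keep the ranges $z=u\in(0,0.6)$ and $z=-u\in(-0.4,0)$. This gives
\[
\frac{T(1.2)-e_1}{2\beta^2}\ge\left[\int_0^{0.6}\bigl((\lambda+u-0.2)^2-\lambda^2\bigr)+\int_0^{0.4}(\lambda-u-0.2)^2\right]-\int_{0.6}^1\lambda^2 .
\]
The total integrand in the bracket increases with $\lambda\ge1-u$. Indeed, its derivative in $\lambda$ is $2\lambda-0.8$ for $u<0.4$, and $2u-0.4$ for $0.4<u<0.6$. So the bracket is at least its value at $\lambda=1-u$, namely $0.384-0.312+0.512/6>0.157$. The last integral is at most $0.4(\log0.6)^2<0.105$.

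For $d\ge2$ we reduce to $\beta=1$, and display $\beta$ in the notation. The inequality $\lambda(u)\ge1-u$ gives $T(\delta;\beta)\ge\beta^2T(\delta;1)$. Put $m=1/\beta\ge1$. The digamma function $\Psi$ is increasing and satisfies $\Psi(x+1)-\Psi(x)=1/x$. Hence
\begin{align*}
-\frac{\partial}{\partial m}\log v_1&=\Psi(1+dm)-\Psi(1+m)\\
&\qquad+(d-1)\bigl(\Psi(1+dm)-\Psi(1+(d-1)m)\bigr)\\
&\ge\frac1{1+m}+\frac{d-1}{1+(d-1)m}\ge\frac1m .
\end{align*}
Integrating, we find for every $d\ge2$ that
\begin{equation}\label{eq.v1}
v_1(\beta)\le\beta\,v_1(1).
\end{equation}
Since $\beta/((d+\beta)(d+2\beta))$ increases on $(0,1]$, it follows that $e_1(\beta)\le\beta^2e_1(1)$.

It remains to treat $\beta=1$. For $s\ge\delta$, the ellipsoid $\{|z|+|z-\delta\mathbf u|\le s\}$ has volume $2^{-d}\omega_d\,s(s^2-\delta^2)^{(d-1)/2}$. Therefore
\[
T(\delta;1)=\frac{2^{1-d}\omega_d}{d+1}\int_\delta^2(s^2-\delta^2)^{(d+1)/2}ds .
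\]
Take $\delta=1.38$. For $d=2$ this equals
\[
\frac\pi6\Bigl(\frac{8-5\delta^2}4\sqrt{4-\delta^2}+\frac38\delta^4\operatorname{arcosh}\frac2\delta\Bigr)>0.36>\frac13=e_1(1).
\]
For $d=3$ it equals
\[
\frac\pi{12}\Bigl(\frac{32}5-\frac{16}3\delta^2+2\delta^4-\frac8{15}\delta^5\Bigr)>\frac{0.82\,\pi}{12}>\frac\pi{15}=e_1(1).
\]

(2) The function $F_d=2\sqrt{\Phi_d}-1$ is increasing, and $F_d(\ell)\le\alpha$, $F_d(\ell')\le\alpha'$. Suppose that $\ell\ge\ell'$ and $\ell+\ell'>\delta_d$.

If $d=1$, then $\ell>0.6$ and $\ell'>0.2$. From $\Phi_1(\ell)=1-(1-\ell)^3$ we get $\alpha>0.93$ and $\alpha'>0.39$. Then $\alpha^2+\alpha'^2>1$, a contradiction.

If $d=2$ or $3$, then $\Phi_d(\ell)\ge\Phi_3(\ell)=10\ell^3-15\ell^4+6\ell^5$. One of the following rows applies, where the bounds on $\alpha$ and $\alpha'$ are values of $F_3$ rounded down.
\[
\begin{array}{c|c|c|c}
\ell&\ell'>&\alpha\ge&\alpha'\ge\\ \hline
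{[0.95,1]}&0.38&0.9988&0.064\\
{[0.88,0.95)}&0.43&0.985&0.217\\
{[0.78,0.88)}&0.50&0.924&0.414\\
{[0.69,0.78)}&0.60&0.814&0.652
\end{array}
\]
In each row $\alpha^2+\alpha'^2>1$, which is again a contradiction.
\end{proof}

\end{document}
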